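\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cc}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Not}{Notation}
\newtheorem{Asmpt}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Time-periodic boundary gains for input-to-state stabilisation, at any rate, of non-uniform hyperbolic systems of balance laws with a reflecting end}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For some linear hyperbolic systems of balance laws, no constant proportional boundary feedback is stabilising beyond a critical length. This limit is shown to disappear when the gain may be periodic in time. Consider any $k\times k$ system on an interval with non-vanishing $C^1$ speeds of both signs, a piecewise continuous source matrix and a non-zero reflection matrix at one end. For every $\eta>0$, a smooth periodic gain at the other end makes it input-to-state stable (ISS) in the $L^2$-norm with decay rate $\eta$. The feedback uses only the current boundary value. The same gain stabilises the upwind splitting scheme, uniformly on fine meshes under a strict CFL condition. It also stabilises, locally in $C^1$, quasilinear systems with $C^2$ coefficients and the given linearisation, among them the subcritical Saint-Venant equations with rainfall. An example shows that the reflection cannot be dropped. No bound on the size or the period of the gain is obtained.
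\end{abstract}

\noindent AMS: 35L50, 93D15, 93D25, 65M08

\section{Introduction}\label{sec:intro}

This paper concerns the $k\times k$ linear hyperbolic system of balance laws
\begin{equation}\label{eq:sys}
\partial_tW+\Lambda(x)\partial_xW+\Pi(x)W=\Psi(x,t),\qquad x\in[0,l],\ t\ge0,
\end{equation}
in which $\Psi$ is an additive disturbance. Here $\Lambda=\diag\{\Lambda^+,-\Lambda^-\}$, with positive diagonal blocks of sizes $m$ and $k-m$, $1\le m<k$. The state splits accordingly into $W^+\in\R^m$ and $W^-\in\R^{k-m}$. It starts from $W(\cdot,0)=W_0$ and obeys the local boundary law
\begin{equation}\label{eq:bc}
W^+(0,t)=K^-(t)\,W^-(0,t),\qquad W^-(l,t)=K^+W^+(l,t).
\end{equation}
The constant matrix $K^+$ is given and the gain $K^-$ is to be chosen.

For constant $K^-$, Banda and Weldegiyorgis \cite{BW} prove input-to-state stability (ISS) of \eqref{eq:sys}--\eqref{eq:bc} and of an upwind discretisation, provided that some diagonal weight satisfies certain interior and boundary matrix inequalities. This leaves open which systems can be stabilised by a law of the form \eqref{eq:bc}. Our main result is that all of them can, at any rate, once $K^-$ is allowed to be periodic. More precisely, let $\Lambda$ be $C^1$, let $\Pi$ be piecewise continuous and let $K^+\ne0$. Then for every $\eta>0$ some smooth periodic $K^-$ gives ISS with decay rate $\eta$ (Theorem \ref{thm:main}). Nothing is assumed about the length, the sign or size of $\Pi$, or the size of $K^+$, and speeds of the same sign may cross or coincide. If both ends are actuated, $K^+\ne0$ is no restriction.

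Constant gains have mostly been studied with weighted Lyapunov functions: see \cite{BC11,BC16} for exponential stability, \cite{PM,BCH} for ISS, and \cite{BH,GS,BW} for numerical schemes. The restrictions in these works are not only due to the method. Bastin and Coron \cite[Section 5.6]{BC16} found a $2\times2$ system with $K^+=1$ that no constant $K^-$ stabilises on a long interval. Gugat and Gerster \cite{GG} found similar limits on networks, and Huang, Wang and Zhou \cite{HWZ} computed the critical length for a family of $2\times2$ systems. The known remedies change the nature of the controller. Backstepping uses the whole state or an infinite-dimensional observer \cite{HDVK,HVDK,CHOS}, and other designs use integral delay terms and filters \cite{MBA}. We know of no earlier result that passes the limit with the proportional law \eqref{eq:bc}.

For ordinary differential equations, stabilisation by time-varying memoryless output feedback is Brockett's problem \cite{Br}. Periodic pole assignment in discrete time \cite{AW} and rapidly oscillating gains \cite{MA} are the closest precedents in that setting. We also borrow the alternation of acting and waiting from \cite{In}, and the idea of signalling through the plant from decentralised control \cite{KHY}.

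The new mechanism, developed in Section \ref{sec:cont}, is that the system can serve as the memory of its own controller. An oscillating gain moves the measurement to high frequencies. There it hardly feels the coupling of $W^+$ with $W^-$, and it returns from $x=l$ as an echo that a later oscillation can decode. With different chirps, as in spread-spectrum communication, any finite number of signals can be stored at once. Memoryless gains can therefore imitate feedback laws with delays, and such laws can cancel any finite set of modes.

Section \ref{sec:disc} shows that the same gain stabilises the scheme of \cite{BW} with the same rate, uniformly on fine meshes under a strict CFL condition, and that it tolerates small errors in the coefficients. Section \ref{sec:appl} shows by examples that both the time dependence and the condition $K^+\neq0$ are needed. It then proves local ISS in $C^1$ for quasilinear systems and applies this to the Saint-Venant equations.

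\section{Periodic boundary feedback for ISS}\label{sec:cont}

After the definitions, three lemmas describe the system at high frequencies. Two propositions then construct a feedback with delays and imitate it by gains. The stability theorem and a corollary close the section.

\begin{Not}
Put $H=L^2((0,l);\R^k)$, with norm $\|\cdot\|$. The diagonal entries of $\Lambda$ are $\lambda_1,\dots,\lambda_k$, and $\lmin$, $\lmax$ are the extreme values of $|\lambda_i(x)|$. Write $\Pi=\Pi^d+\Pi^o$, where $\Pi^d$ is block diagonal for the splitting $(W^+,W^-)$ and $\Pi^o$ has zero diagonal blocks. On $\Omega_T=(0,l)\times(0,T)$ we use the norm
\[
\|W\|_{*,T}=\sup_t\|W(\cdot,t)\|+\sup_x\|W(x,\cdot)\|_{L^2(0,T)}.
\]
We write $W(t)$ for $W(\cdot,t)$. The constant $C$ may change from line to line.
\end{Not}

\begin{Asmpt}\label{as}
(i) $\Lambda$ is of class $C^1$ on $[0,l]$ and $\lmin>0$. (ii) $\Pi$ is bounded and piecewise continuous. (iii) $K^+\ne0$.
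\end{Asmpt}

\begin{Def}[ISS]
The system \eqref{eq:sys}--\eqref{eq:bc} is ISS with rate $\eta>0$ if there is $C$ such that all solutions satisfy
\[
\|W(t)\|\le Ce^{-\eta(t-t_0)}\|W(t_0)\|+C\sup_{t_0\le s\le t}\|\Psi(s)\|,\qquad t\ge t_0\ge0.
\]
\end{Def}

Assumption \ref{as} holds throughout this section and the next. The \emph{open loop} is \eqref{eq:sys} with input $u$ and output $y$ given by
\begin{equation}\label{eq:open}
W^+(0,t)=u(t),\qquad W^-(l,t)=K^+W^+(l,t),\qquad y(t)=W^-(0,t).
\end{equation}
By the method of characteristics (see \cite{Ru} and \cite[Appendix A]{BC16}), it has a unique weak solution, and
\begin{equation}\label{eq:wp}
\|W\|_{*,T}\le C_T\big(\|W_0\|+\|u\|_{L^2(0,T)}+\|\Psi\|_{L^1(0,T;H)}\big).
\end{equation}
Let $S(t)$ be the semigroup obtained for $u=0$, $\Psi=0$, and let $A$ be its generator. Write $y=y_0+\mathcal Gu$, where $y_0$ is the output for $u=0$.

The operator $\mathcal G$ is causal and time invariant. On a short interval $(0,\varepsilon)$, the output $\mathcal Gu$ is produced only by the term $\Pi W$, so the norm of $\mathcal G$ on $L^2(0,\varepsilon)$ is $O(\varepsilon)$ by \eqref{eq:wp}. Hence, for any bounded causal operator $F$ on $L^2(0,T)$, the closed-loop equation $u=F(y_0+\mathcal Gu)$ can be solved uniquely on successive short intervals. Moreover $\|u\|_{L^2}\le C\|y_0\|_{L^2}$, where $C$ depends on $F$ only through a bound for its norm. This covers \eqref{eq:bc} for every bounded measurable gain. We denote the evolution operator of \eqref{eq:sys}--\eqref{eq:bc} with $\Psi=0$ by $U(t,s)$.

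We use the exponential weight of \cite{BW} to prove compactness. For $\mu>0$ put
\begin{gather*}
P(x)=\diag\{p_*e^{-\mu x}I_m,\ e^{\mu(x-2l)}I_{k-m}\},\qquad p_*=1+|K^+|^2\lmax/\lmin,\\
\mathcal L(z)=\int_0^lz^\top Pz\,dx,\qquad \gamma=\mu\lmin-\sup|\Lambda'|-2\sup|\Pi^d|.
\end{gather*}
Then $e^{-2\mu l}\|z\|^2\le\mathcal L(z)\le p_*\|z\|^2$. Suppose that $\partial_tW+\Lambda\partial_xW+\Pi^dW=\Phi$ and that \eqref{eq:open} holds with $u=0$. Integration by parts, and density of regular solutions, give
\begin{equation}\label{eq:energy}
e^{\gamma T}\mathcal L(W(T))+\mathcal Q_T(W)=\mathcal L(W(0))+2\int_{\Omega_T}e^{\gamma t}\,W^\top P\Phi,
\end{equation}
where
\[
\mathcal Q_T(W)=\int_0^Te^{\gamma t}\Big(\big[W^\top\Lambda PW\big]_0^l+\int_0^lW^\top\big(2P\Pi^d-(\Lambda P)'-\gamma P\big)W\,dx\Big)dt.
\]
Since $P$ is scalar on each block, the inner integrand is non-negative by the choice of $\gamma$. By the choice of $p_*$, the bracket is at least $\lmin e^{-2\mu l}|y|^2$. Thus $\mathcal Q_T$ is a non-negative quadratic form in $W$ and its outgoing traces, and it controls $\|y\|_{L^2(0,T)}^2$.

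\begin{Lem}\label{lem:dc}
Let $V_n\wto V$ and $W_n\wto W$ in $L^2(\Omega_T;\R^k)$, both sequences being bounded in $\|\cdot\|_{*,T}$. Suppose that $\partial_tV_n+\partial_x(\Lambda V_n)$ and $\partial_tW_n+\partial_x(\Lambda W_n)$ lie in a compact subset of $H^{-1}(\Omega_T)$. Then
\[
\int_{\Omega_T}e^{\gamma t}\,V_n^\top P\Pi^oW_n\longrightarrow\int_{\Omega_T}e^{\gamma t}\,V^\top P\Pi^oW.
\]
\end{Lem}

\begin{proof}
The div--curl lemma of Murat and Tartar \cite{Mu} states that $f_n\cdot g_n\to f\cdot g$ in distributions if $f_n\wto f$ and $g_n\wto g$ in $L^2$, with $\operatorname{div}f_n$ and $\operatorname{curl}g_n$ in a compact subset of $H^{-1}$. Apply it in the variables $(t,x)$ to $(V_{n,i},\lambda_iV_{n,i})$ and $(\lambda_jW_{n,j},-W_{n,j})$, where $\lambda_i\lambda_j<0$. Since $\lambda_j-\lambda_i$ does not vanish, $V_{n,i}W_{n,j}\to V_iW_j$ against continuous functions of compact support. These products are bounded in $L^\infty_tL^1_x$ and in $L^\infty_xL^1_t$. The first bound extends the convergence to test functions $e^{\gamma t}c(x)$ with $c\in C_c(0,l)$, and the second extends it to all $c\in L^1(0,l)$. Only such pairs $(i,j)$ occur in $\Pi^o$.
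\end{proof}

Let $\mathcal D$ be the operator $\mathcal G$ of the system in which $\Pi$ is replaced by $\Pi^d$. Statements like the next one go back to \cite{NRL}; see also \cite{KL}. We give a proof that carries over to the scheme.

\begin{Lem}\label{lem:cpt}
(a) $S(t)$ is compact for $t>2l/\lmin$. (b) $\mathcal G-\mathcal D$ is compact on $L^2(0,T)$ for every $T$.
\end{Lem}

\begin{proof}
Bounded sets of $L^2(\Omega_T)$ are relatively compact in $H^{-1}(\Omega_T)$. By \eqref{eq:wp}, Lemma \ref{lem:dc} therefore applies to solutions with weakly convergent data.

(a) Let $z_n\wto0$ with $\|z_n\|\le1$. Apply \eqref{eq:energy} on $(0,t)$ to $W_n=S(\cdot)z_n$, with $\Phi=-\Pi^oW_n$. The last integral tends to zero, so
\[
\limsup\|S(t)z_n\|^2\le p_*e^{2\mu l-\gamma t}.
\]
The right-hand side tends to zero as $\mu\to\infty$.

(b) Let $u_n\wto0$. Let $W_n$ and $W_n^d$ be the solutions from rest with input $u_n$, for $\Pi$ and $\Pi^d$ respectively. Then $V_n=W_n-W_n^d$ has zero data, output $(\mathcal G-\mathcal D)u_n$, and satisfies \eqref{eq:energy} with $\Phi=-\Pi^oW_n$. By Lemma \ref{lem:dc}, $\mathcal Q_T(V_n)\to0$. Hence $(\mathcal G-\mathcal D)u_n\to0$ in norm.
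\end{proof}

\begin{Lem}[Echo]\label{lem:echo}
Put $\delta=2l/\lmax$. Then $\mathcal Du=D*u$, where $D$ is a finite matrix-valued measure supported in $[\delta,\infty)$. The measure $D$ has at least one atom.
\end{Lem}

\begin{proof}
Extend functions by zero to $t<0$. Without $\Pi^o$, the equation for $W^+$ is an evolution in $x$, namely $\partial_xW^++(\Lambda^+)^{-1}\partial_tW^+=N(x)W^+$ with a bounded matrix $N$. For $N=0$, its propagator from $x'$ to $x$ is convolution in time with the diagonal matrix $\Delta(x,x')$ of unit masses at the points $\int_{x'}^x d\xi/\lambda_i(\xi)$. In general, the propagator from $0$ to $l$ is convolution with the Duhamel series
\[
D_+=\sum_{r\ge0}\ \int_{0<x_1<\dots<x_r<l}\Delta(l,x_r)*N(x_r)\Delta(x_r,x_{r-1})*\dots*N(x_1)\Delta(x_1,0)\,dx_1\cdots dx_r .
\]
The $r$th term has total variation at most $C^{r+1}/r!$ and is supported in $[l/\lmax,l/\lmin]$. The corresponding series from $l$ back to $0$ is a finite measure and is the convolution inverse of $D_+$. In the same way, $W^-$ is carried from $l$ to $0$ by an invertible measure $D_-$ supported in the same interval. Thus $D=D_-*K^+D_+$.

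The convolution of an atomless measure with a finite measure is atomless. Passing to the atomic part therefore respects convolution. So $D_\pm^{\rm at}$ are invertible, and $D^{\rm at}=D_-^{\rm at}*K^+D_+^{\rm at}$ is non-zero because $K^+\ne0$.
\end{proof}

Fix an atom $\tau$ of $D$ that is smaller than twice the infimum of all atoms. Then
\begin{equation}\label{eq:tau}
\tau\text{ is not a sum of two or more atoms of }D.
\end{equation}
Fix also $a\in\R^m$ and $b\in\R^{k-m}$ with $b^\top D(\{\tau\})a=1$. For a $2\times2$ system, $\tau$ is simply the time of one round trip.

\begin{Def}[Delay law]
A delay law on $[0,T_1]$ is a feedback $u=Fy$ given by a finite sum
\[
(Fy)(t)=\sum_{p\ge1}F_p(t)\,y(t-p\tau),
\]
where the matrix $F_p$ is continuous with compact support in $(p\tau,T_1)$. For a delay law or a gain $F$, the map $W_0\mapsto W(T_1)$ of the closed loop with $\Psi=0$ is denoted by $M_F$.
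\end{Def}

By Lemma \ref{lem:cpt}(a) and \cite[Corollary V.3.2]{EN}, the spectrum of $A$ in any right half-plane consists of finitely many eigenvalues of finite algebraic multiplicity. Let $\omega>0$ be such that none has real part $-\omega$. Let $\mathcal P$ be the real spectral projection for those with real part greater than $-\omega$. Then $X=\mathcal PH$ is finite dimensional and, by the same reference,
\begin{equation}\label{eq:tail}
\|S(t)(I-\mathcal P)\|\le C_\omega e^{-\omega t}.
\end{equation}

\begin{Prop}[Cancellation of modes]\label{prop:cancel}
There are $T_1>0$ and a delay law $F$ on $[0,T_1]$ such that $\mathcal PM_F\mathcal P=0$.
\end{Prop}

\begin{proof}
We may assume $X\ne\{0\}$. Put $A_X=A|_X$ and $\Gamma z=z^-(0)$ for $z\in D(A)$.

\emph{Step 1: all modes are controllable and observable.} The adjoint of $A$ is $A^*\zeta=(\Lambda\zeta)'-\Pi^\top\zeta$, with the boundary conditions $\zeta^-(0)=0$ and $\Lambda^+(l)\zeta^+(l)=(K^+)^\top\Lambda^-(l)\zeta^-(l)$. For $\zeta\in D(A^*)$ and $\Psi=0$,
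\[
\frac{d}{dt}\langle W,\zeta\rangle=\langle W,A^*\zeta\rangle+u^\top\Lambda^+(0)\zeta^+(0).
\]
Taking $\zeta\in\mathcal P^*H$ shows that $(\mathcal PW)'=A_X\mathcal PW+Bu$, where $B^*\zeta=\Lambda^+(0)\zeta^+(0)$. An eigenfunction of $A^*$ with $B^*\zeta=0$ would solve a linear differential equation and vanish at $x=0$, which is impossible. The same is true of an eigenfunction $z$ of $A$ with $\Gamma z=0$. By the Hautus test, $(A_X,B)$ is controllable and $(\Gamma,A_X)$ is observable. In particular:
\begin{quote}
(R) For every bounded open interval $I\subset(0,\infty)$ and $t\ge\sup I$, inputs in $C_c^\infty(I)$ steer $\mathcal PW$ from rest to any point of $X$ at time $t$.
\end{quote}
By time invariance and \eqref{eq:wp}, the solution from rest with such an input is smooth in $t$ with values in $H$, hence with values in $H^1(0,l)$ by the equation. Its output is continuous, and its state lies in $D(A)$ once the input has ended.

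\emph{Step 2: making the modes visible at the times $j\tau$.} Consider the delay laws with $F_p\in C_c^\infty((p\tau,(p+1)\tau))$ for all $p$. They read $y$ only on $(0,\tau)$, where $u=0$. For $W_0=z\in X$, the output $y_z$ equals $\Gamma e^{tA_X}z$ on $(0,\tau)$. So the input is smooth, and $y_z$ is continuous on $[0,\infty)$. Among these laws, choose one that minimises the dimension of
\[
\mathcal N(F)=\{z\in X:\ y_z(j\tau)=0\text{ for all }j\ge1\}.
\]

We claim that $\mathcal N(F)=\{0\}$. Suppose that $0\ne z\in\mathcal N(F)$. Take $p$ so large that $F_j=0$ for $j\ge p$ and that the conditions with $j\le p$ already define $\mathcal N(F)$. By observability, $y_z$ has no zero on some open interval $I\subset(0,\tau)$, and there is $z_1\in X$ with $\Gamma z_1\ne0$. By (R), some $\phi\in C_c^\infty(I+p\tau)$ leads from rest to a state $Z\in D(A)$ at time $(p+1)\tau$ with $\mathcal PZ=z_1$. Let $\widetilde F$ be $F$ with the additional coefficient
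\[
\widetilde F_p(t)=\frac{\phi(t)\,y_z(t-p\tau)^\top}{|y_z(t-p\tau)|^2}.
\]
No output changes up to time $p\tau$, so $\mathcal N(\widetilde F)\subset\mathcal N(F)$. For the initial state $z$, the input changes by exactly $\phi$. Applying \eqref{eq:tail} to $Z$ and $AZ$, we find that the new output at time $(p+1+j)\tau$, $j\ge0$, is
\[
\Gamma S(j\tau)Z=\Gamma e^{j\tau A_X}z_1+O(e^{-\omega j\tau}).
\]
The first term on the right is non-zero for $j=0$. It satisfies a linear recurrence whose characteristic roots all have modulus greater than $e^{-\omega\tau}$. Running the recurrence backwards shows that it is not $O(e^{-\omega j\tau})$. Hence $z\notin\mathcal N(\widetilde F)$, which contradicts minimality.

\emph{Step 3: cancellation.} Call the law just found $F^0$. Take $N$ so large that $F^0$ is inactive after time $N\tau$ and that
\[
Y(s):z\longmapsto\big(y_z(s+j\tau)\big)_{j=1}^N
\]
is injective on $X$ for $s=0$. Then $Y(s)$ has a continuous left inverse $Y^\dagger(s)$ for $0\le s\le\varepsilon$, with some $\varepsilon\in(0,\tau)$. Put $t_1=(N+1)\tau$ and $T_1=t_1+\tau$. By (R), applied to a basis of $X$, there is $\Theta\in C_c^\infty((t_1,t_1+\varepsilon))$ such that the input $\Theta(t)z$ steers $\mathcal PW$ from rest to $-\mathcal PM_{F^0}z$ at time $T_1$, for every $z\in X$. Define
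\[
(Fy)(t)=(F^0y)(t)+\Theta(t)\,Y^\dagger(t-t_1)\big(y(t-t_1+j\tau)\big)_{j=1}^N .
\]
This is a delay law. The new term reads $y$ before time $t_1$ and acts after it. For $W_0=z\in X$ it therefore equals $\Theta(t)z$, and $\mathcal PM_Fz=0$.
\end{proof}

\begin{Prop}[Gains imitate delays]\label{prop:imitate}
For every delay law $F$ on $[0,T_1]$ there are uniformly bounded continuous gains $K_n$, with compact support in $(0,T_1)$, such that $M_{K_n}z\wto M_Fz$ for every $z\in H$.
\end{Prop}

\begin{proof}
\emph{Step 1: the gains.} Splitting the $F_p$ into entries and using a partition of unity, write $F$ as a finite sum of operators
\[
(F^\alpha y)(t)=f_\alpha(t)\,v_\alpha w_\alpha^\top\,y(t-p_\alpha\tau).
\]
Here $v_\alpha$ and $w_\alpha$ are constant vectors, and $f_\alpha\in C_c(I_\alpha)$ is scalar, for an open interval $I_\alpha\subset(p_\alpha\tau,T_1)$ shorter than $\delta$. Choose $\chi_\alpha\in C_c(I_\alpha)$ equal to $1$ on the support of $f_\alpha$.

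The signal for $F^\alpha$ has to make $p_\alpha$ round trips. To each trip $(\alpha,i)$, $1\le i\le p_\alpha$, assign its own positive integer $\kappa=\kappa(\alpha,i)$ and the \emph{code}
\[
\xi_{\alpha,i}(t)=\sqrt2\,\cos\big(ne^{\kappa t}\big).
\]
Put also $\xi_{\alpha,0}=\xi_{\alpha,p_\alpha+1}=1$. For $0\le i\le p_\alpha$ define the \emph{relay}
\[
K_{\alpha,i}(t)=\chi_\alpha\big(t+(p_\alpha-i)\tau\big)\,\xi_{\alpha,i}(t-\tau)\,\xi_{\alpha,i+1}(t)\times
\begin{cases}
a\,w_\alpha^\top,& i=0,\\
a\,b^\top,&0<i<p_\alpha,\\
f_\alpha(t)\,v_\alpha b^\top,& i=p_\alpha.
\end{cases}
\]
It decodes trip $i$ and encodes trip $i+1$. Let $K_n$ be the sum of all relays. It is bounded uniformly in $n$ and compactly supported in $(0,T_1)$.

\emph{Step 2: the limit of the echoes.} On $L^2(0,T_1)$ put
\[
Q_n=(I-K_n\mathcal D)^{-1}K_n=\sum_{r\ge0}K_n(\mathcal DK_n)^r,\qquad
Q=(I-F\mathcal D)^{-1}F=\sum_{r\ge0}F(\mathcal DF)^r.
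\]
Terms with $r\delta\ge T_1$ vanish, so the $Q_n$ are uniformly bounded. We claim that $\langle Q_ng,h\rangle\to\langle Qg,h\rangle$ for all $g,h\in L^2(0,T_1)$.

The number $\langle Q_ng,h\rangle$ is a finite sum, over words $(e_0,\dots,e_r)$ of relays, of
\begin{equation}\label{eq:word}
\int h(t_r)^\top K_{e_r}(t_r)\,D(d\sigma_r)\,K_{e_{r-1}}(t_{r-1})\cdots D(d\sigma_1)\,K_{e_0}(t_0)\,g(t_0)\,dt_0,
\end{equation}
where $t_j=t_0+\sigma_1+\dots+\sigma_j$. Each relay is supported in an interval shorter than $\delta$, and $\sigma_j\ge\delta$. Words with a repeated relay therefore contribute nothing. In any other word the code $\xi_{\alpha,i}$ occurs at most twice: with argument $t_j$ if $e_j=(\alpha,i-1)$, and with argument $t_{j'}-\tau$ if $e_{j'}=(\alpha,i)$. Call it \emph{matched} if it occurs twice and $t_{j'}-t_j=\tau$.

The integrand depends on $n$ only through the product $\Xi_n$ of the codes. For fixed $\sigma=(\sigma_1,\dots,\sigma_r)$, this product is a linear combination of functions
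\[
t_0\longmapsto\exp\Big(\mathrm i\,n\sum_\kappa c_\kappa e^{\kappa t_0}\Big),\qquad c_\kappa\in\R .
\]
Unless all $c_\kappa$ vanish, the phase is analytic and non-constant. The function then tends to zero weakly-$*$ in $L^\infty(0,T_1)$, by integration by parts away from the finitely many critical points. A code that occurs but is not matched has $c_\kappa\ne0$ in every term. A matched code contributes the factor $1+\cos(2ne^{\kappa t_j})$. Hence $\Xi_n$ tends weakly-$*$ to $1$ if every code that occurs is matched, and to $0$ otherwise. By dominated convergence with respect to $|D|^{\otimes r}$, the limit of \eqref{eq:word} is obtained by deleting the codes and integrating only over those $\sigma$ for which they are all matched.

Matching means that $j'>j$ and $\sigma_{j+1}+\dots+\sigma_{j'}=\tau$. The atoms of the $q$-fold convolution of $|D|$ are sums of $q$ atoms of $D$. By \eqref{eq:tau}, the matching condition thus defines a null set unless $j'=j+1$. The surviving words are therefore the concatenations of complete strings $(\alpha,0),\dots,(\alpha,p_\alpha)$. The steps inside a string equal $\tau$, and the steps between strings are unrestricted. Since $b^\top D(\{\tau\})a=1$ and $\chi_\alpha f_\alpha=f_\alpha$, a complete string acts as $F^\alpha$. A step between strings acts as $\mathcal D$. So the limit of $Q_n$ is the sum of all products $F^{\alpha_q}\mathcal D\cdots\mathcal DF^{\alpha_1}$, $q\ge1$, with distinct indices. Products with a repeated index vanish, again because $I_\alpha$ is shorter than $\delta$. The limit is therefore $Q$.

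\emph{Step 3: closing the loop.} Fix $W_0=z$ and put $\mathcal C=\mathcal G-\mathcal D$. The closed-loop inputs $u_n=K_n(y_0+\mathcal Gu_n)$ are bounded in $L^2(0,T_1)$ and satisfy
\[
u_n=Q_n(y_0+\mathcal Cu_n).
\]
Let $u$ be the weak limit of a subsequence. By Lemma \ref{lem:cpt}(b), $\mathcal Cu_n\to\mathcal Cu$ in norm along it. Step 2 gives $u=Q(y_0+\mathcal Cu)$, that is, $u=F(y_0+\mathcal Gu)$. This equation has only one solution, so the whole sequence converges weakly to it. By \eqref{eq:wp}, the states at time $T_1$ converge weakly too.
\end{proof}

\begin{Thm}[Stability]\label{thm:main}
Let Assumption \ref{as} hold and let $\eta>0$. There are $\theta>2l/\lmin$, $T>2\theta$ and a $T$-periodic gain $K^-\in C^\infty(\R;\R^{m\times(k-m)})$, vanishing on $[-\theta,\theta]$, such that
\begin{equation}\label{eq:mono}
\|U(T,0)\|<e^{-\eta T}.
\end{equation}
With this gain, the system \eqref{eq:sys}--\eqref{eq:bc} is ISS with rate $\eta$.
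\end{Thm}

\begin{proof}
Take $\omega_0\ge0$ with $\|S(t)\|\le Ce^{\omega_0t}$. Choose $\omega>\omega_0+2\eta$ as in \eqref{eq:tail}, and take $F$ and $T_1$ from Proposition \ref{prop:cancel}. Insert $I=\mathcal P+(I-\mathcal P)$ on both sides of $M_F$. Since $\mathcal PM_F\mathcal P=0$,
\[
\|S(\theta)M_FS(\theta)\|\le Ce^{(\omega_0-\omega)\theta},
\]
with $C$ independent of $\theta$. Fix $\theta>2l/\lmin$ so large that this is less than $e^{-\eta T}$, where $T=T_1+2\theta$.

Let $K_n$ be given by Proposition \ref{prop:imitate}. The operator $S(\theta)$ is compact. Hence $S(\theta)(M_{K_n}-M_F)\to0$ strongly, and then $S(\theta)(M_{K_n}-M_F)S(\theta)\to0$ in norm. So
\[
\|S(\theta)M_KS(\theta)\|<e^{-\eta T}
\]
for $K=K_n$ with $n$ large. The closed-loop input is $(I-K\mathcal G)^{-1}Ky_0$, so $M_K$ depends continuously on $K$ in the supremum norm. We may therefore take $K\in C_c^\infty((0,T_1))$. Put $K^-(t)=K(t-\theta)$ on $[0,T]$ and extend periodically. Then $U(T,0)=S(\theta)M_KS(\theta)$, which proves \eqref{eq:mono}.

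On any time interval of length at most $T$, the solution is bounded by a fixed multiple of its initial norm plus $\sup\|\Psi\|$. By linearity,
\[
\|W((p+1)T)\|\le e^{-\eta T}\|W(pT)\|+C\sup_{[pT,(p+1)T]}\|\Psi\|.
\]
Iterating this inequality gives ISS with rate $\eta$.
\end{proof}

\begin{Cc}
The closed loop of Theorem \ref{thm:main} has a $T$-periodic ISS-Lyapunov function $\mathcal V$. It satisfies $\|z\|\le\mathcal V(t,z)\le C\|z\|$ and, for continuous $\Psi$, its upper right derivative along solutions is at most $-\eta\mathcal V+C\|\Psi(t)\|$.
\end{Cc}

\begin{proof}
Take the norm $\mathcal V(t,z)=\sup_{s\ge t}e^{\eta(s-t)}\|U(s,t)z\|$. It has the stated bounds, and $\mathcal V(t',U(t',t)z)\le e^{-\eta(t'-t)}\mathcal V(t,z)$ for $t'\ge t$. Finally, $\|W(t')-U(t',t)W(t)\|\le C\int_t^{t'}\|\Psi\|$ for $t\le t'\le t+T$.
\end{proof}

\section{Periodic numerical boundary feedback and ISS}\label{sec:disc}

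The gain stores information at high frequencies, which numerical viscosity damps. This section shows that the decay rate nevertheless survives discretisation.

Let $\Delta x=l/J$, $x_j=(j+\frac12)\Delta x$ and $t^n=n\Delta t$. Put $\Lambda_j=\Lambda(x_j)$ and $\Pi_j=\Pi(x_j)$ for $0\le j<J$, and $\Lambda_{-1}=\Lambda(0)$, $\Lambda_J=\Lambda(l)$. The upwind splitting scheme of \cite{BW}, with the gain sampled at $t^n$, is
\begin{equation}\label{eq:scheme}
\begin{aligned}
\widetilde W_j^{+,n}&=W_j^{+,n}-\tfrac{\Delta t}{\Delta x}\Lambda^+_{j-1}\big(W_j^{+,n}-W_{j-1}^{+,n}\big)+\Delta t\,\Psi_j^{+,n},\\
\widetilde W_j^{-,n}&=W_j^{-,n}+\tfrac{\Delta t}{\Delta x}\Lambda^-_{j+1}\big(W_{j+1}^{-,n}-W_j^{-,n}\big)+\Delta t\,\Psi_j^{-,n},\\
W_j^{n+1}&=(I-\Delta t\,\Pi_j)\widetilde W_j^n,\qquad 0\le j<J,\\
W_{-1}^{+,n}&=K^-(t^n)W_0^{-,n},\qquad W_J^{-,n}=K^+W_{J-1}^{+,n}.
\end{aligned}
\end{equation}
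We fix $\nu\in(0,1)$ and impose the strict CFL condition
\begin{equation}\label{eq:cfl}
\lmax\Delta t\le\nu\Delta x .
\end{equation}
Grid functions are identified with piecewise constant functions. Thus $W^n\in H$, and we write $W_h(x,t)$ and $\Pi_h(x)$ for the interpolants of $W_j^n$ and $\Pi_j$. The boundary values $W_b$ are $(W_{-1}^{+,n},W_0^{-,n})$ at $x=0$ and $(W_{J-1}^{+,n},W_J^{-,n})$ at $x=l$. The vector of upwind differences in \eqref{eq:scheme} is denoted by $\nabla W_j^n$.

\begin{Def}[Uniform discrete ISS]
The scheme is uniformly ISS with rate $\eta$ if there are $h_0>0$ and $C$ such that, whenever $\Delta x\le h_0$ and \eqref{eq:cfl} holds,
\[
\|W^n\|\le Ce^{-\eta t^n}\|W^0\|+C\max_{0\le s<n}\|\Psi^s\|\qquad\text{for all }n\ge1.
\]
\end{Def}

\begin{Lem}\label{lem:disc}
Let $\Psi=0$, $\|W^0\|\le1$ and $t^N\le2T$. Let \eqref{eq:cfl} hold with $\Delta x$ small, and replace $K^-(t^n)$ by any matrices of norm at most $\bar K$. Then
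\begin{equation}\label{eq:dstab}
\|W^N\|^2+\|W_h\|_{*,t^N}^2+\|W_b\|_{L^2(0,t^N)}^2+\Delta t\sum_{n<N}\sum_j|\nabla W_j^n|^2\le C.
\end{equation}
Moreover, for $\varphi\in H^1(\Omega_{t^N};\R^k)$,
\begin{multline}\label{eq:dweak}
\int_{\Omega_{t^N}}W_h^\top\big(\partial_t\varphi+\partial_x(\Lambda\varphi)-\Pi_h^\top\varphi\big)
=\langle W^N,\varphi(t^N)\rangle-\langle W^0,\varphi(0)\rangle\\
+\int_0^{t^N}\big[W_b^\top\Lambda\varphi\big]_0^l\,dt+O\big(\sqrt{\Delta x}\,\|\varphi\|_{H^1}\big).
\end{multline}
The constants depend only on $T$, $l$, $\nu$, $\bar K$, $\lmin$ and bounds for $\Lambda$, $\Lambda'$, $\Pi$, $K^+$.
\end{Lem}

\begin{proof}
Let $w$ be a component of $W^+$, with sampled speeds $a_j$, and put $c_j=a_{j-1}\Delta t/\Delta x\le\nu$. Then
\[
\widetilde w_j^2=w_j^2-c_j(w_j^2-w_{j-1}^2)-c_j(1-c_j)(w_j-w_{j-1})^2 .
\]
For weights $p_j=p(x_j)$ and $0\le q<J$, summation by parts gives
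\begin{multline}\label{eq:sbp}
\frac{\Delta x}{\Delta t}\sum_{j=0}^qp_j(\widetilde w_j^2-w_j^2)
=\sum_{j=0}^q(p_{j+1}a_j-p_ja_{j-1})w_j^2+p_0a_{-1}w_{-1}^2-p_{q+1}a_qw_q^2\\
-\sum_{j=0}^qp_ja_{j-1}(1-c_j)(w_j-w_{j-1})^2 .
\end{multline}
The components of $W^-$ satisfy the mirror image of this identity.

Take $q=J-1$. Use smooth positive weights $p^+$ for $W^+$ and $p^-$ for $W^-$, with
\[
\lmin p^-(0)>\lmax\bar K^2p^+(0),\qquad \lmin p^+(l)>\lmax|K^+|^2p^-(l).
\]
For small $\Delta x$, the boundary terms then add up to at most $-c(|W_0^{-,n}|^2+|W_{J-1}^{+,n}|^2)$, with $c>0$. The first sum on the right of \eqref{eq:sbp} is $O(\|W^n\|^2)$, and the source step changes the energy by a factor $1+O(\Delta t)$. The discrete Gronwall lemma bounds every term of \eqref{eq:dstab} except $\max_q\Delta t\sum_n|W_q^n|^2$. To bound this one, take $p=1$ in \eqref{eq:sbp} and its mirror image, multiply by $\Delta t$ and sum over $n$. The left-hand sides telescope up to a bounded error, and the ghost values are already controlled.

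For \eqref{eq:dweak}, integrate by parts in each space-time cell. Besides the boundary terms displayed, this leaves two jump terms for each cell and component, one on the top edge and one on the upwind edge. Each is the mean of $\varphi$ over that edge, multiplied by a number of size $O(\Delta t(|\nabla W_j^n|+\Delta x|\widetilde W_j^n|))$. An edge mean differs from the cell mean by at most $C(\Delta x/\Delta t)^{1/2}\|\varphi\|_{H^1(\mathrm{cell})}$. By the Cauchy--Schwarz inequality and \eqref{eq:dstab}, replacing edge means by cell means costs $O(\sqrt{\Delta x}\,\|\varphi\|_{H^1})$. After this replacement, the scheme turns the jump terms into $\int\varphi^\top(\Pi_hW_h+r_h)$, with $|r_h|\le C|\nabla W_j^n|$ in each cell. By \eqref{eq:dstab}, $\|r_h\|_{L^2}=O(\sqrt{\Delta x})$.
\end{proof}

\begin{Thm}[Discrete stability]\label{thm:disc}
Let Assumption \ref{as} hold, let $\eta>0$ and $\nu\in(0,1)$, and let $K^-$ be the gain of Theorem \ref{thm:main}. Then the scheme \eqref{eq:scheme} is uniformly ISS with rate $\eta$.
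\end{Thm}

\begin{proof}
Put $n_p=\lceil pT/\Delta t\rceil$. It suffices to show that, on fine meshes and for $\Psi=0$, each map $W^{n_p}\mapsto W^{n_{p+1}}$ has norm at most $e^{-\eta T}$. Indeed, by \eqref{eq:dstab} the map from step $s$ to step $n$ then has norm at most $Ce^{-\eta(t^n-t^s)}$, and the discrete Duhamel formula gives the theorem.

Suppose that this fails along a sequence of meshes with $\Delta x\to0$. After relabelling the steps, we have solutions with
\[
\|W^0\|=1,\qquad\|W^N\|>e^{-\eta T},\qquad t^N\to T,
\]
for the gains $K^-(t^n+s_h)$, where $0\le s_h<\Delta t$. Continue them slightly beyond time $T$. By \eqref{eq:dstab}, we may assume that $W^0\wto z$ and $W_h\wto W$, and that $W^N$ and $W_b$ converge weakly. The sampled gains converge uniformly to $K^-$, and $\Pi_h\to\Pi$ boundedly almost everywhere. Passing to the limit in \eqref{eq:dweak} with smooth $\varphi$ shows that $W$ is a weak solution of \eqref{eq:sys} whose traces satisfy \eqref{eq:bc}. Thus $W(t)=U(t,0)z$ and $W^N\wto W(T)$. We show that this last convergence is strong.

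Let $n'$ be the first step with $t^{n'}\ge T-\theta$. The gain vanishes from step $n'$ to step $N$. Fix $\mu$. Use \eqref{eq:sbp} and its mirror image over all cells, with the weight $P$ of Section \ref{sec:cont}, and drop the last sum. Add the contribution of the source step, multiply by $\Delta t\,e^{\gamma(t^n-t^{n'})}$ and sum over $n'\le n<N$. With time measured from $T-\theta$, this gives
\[
e^{\gamma\theta}\mathcal L(W^N)+\mathcal Q_\theta(W_h)\le\mathcal L(W^{n'})-2\int_{\Omega_\theta}e^{\gamma t}\,W_h^\top P\Pi^oW_h+o(1).
\]
In $\mathcal Q_\theta(W_h)$ the traces are $W_b$, set to zero outside these steps. The error is $o(1)$ by \eqref{eq:dstab}: the sampled coefficients and the difference quotients of $\Lambda P$ converge in $L^1(0,l)$, the boundary coefficients converge, and $\widetilde W_h-W_h\to0$ in $L^2$.

By \eqref{eq:dweak}, $\partial_tW_h+\partial_x(\Lambda W_h)$ is the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $H^{-1}$. Lemma \ref{lem:dc} therefore gives the convergence of the integral. The form $\mathcal Q_\theta$ is non-negative, hence weakly lower semicontinuous. Subtracting the identity \eqref{eq:energy} for $W$ on $[T-\theta,T]$, we obtain
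\[
\limsup\mathcal L\big(W^N-W(T)\big)=\limsup\mathcal L(W^N)-\mathcal L(W(T))\le e^{-\gamma\theta}\limsup\mathcal L(W^{n'}).
\]
Hence $\limsup\|W^N-W(T)\|^2\le Ce^{2\mu l-\gamma\theta}$, with $C$ independent of $\mu$. Since $\theta>2l/\lmin$, letting $\mu\to\infty$ shows that $W^N\to U(T,0)z$ in norm. As $\|z\|\le1$, this contradicts \eqref{eq:mono}.
\end{proof}

The gain was designed from an exact echo time, but it does not need an exact model.

\begin{Cc}
Let $K^-$ be the gain of Theorem \ref{thm:main}. There is $\varepsilon>0$ such that it gives ISS with rate $\eta$ for all coefficients $(\hat\Lambda,\hat\Pi,\hat K^+)$ that satisfy Assumption \ref{as} and
\[
\|\hat\Lambda-\Lambda\|_{C^1}+\sup|\hat\Pi-\Pi|+|\hat K^+-K^+|\le\varepsilon .
\]
\end{Cc}

\begin{proof}
In the preceding contradiction argument, let the coefficients vary along the sequence and converge to $(\Lambda,\Pi,K^+)$. The constants in Lemma \ref{lem:disc} are uniform, the additional errors are $o(1)$, and $\partial_x((\hat\Lambda-\Lambda)W_h)\to0$ in $H^{-1}$. So the argument is unchanged. For small $\varepsilon$ and $\Delta x$, the discrete period maps of the perturbed system thus have norm at most $e^{-\eta T}$. Now fix the perturbed coefficients and let $\Delta x\to0$. The weak convergence given by \eqref{eq:dweak} yields $\|\hat U(T,0)\|\le e^{-\eta T}$, and ISS follows as in Theorem \ref{thm:main}.
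\end{proof}

\section{Applications and examples}\label{sec:appl}

The hypotheses are first tested on linear $2\times2$ systems. The gain is then applied to nonlinear equations.

\subsection{Linear $2\times2$ systems of balance laws}

Consider
\begin{equation}\label{eq:ex}
\begin{gathered}
\partial_tw_1+\partial_xw_1=c_1(x)w_2,\qquad\partial_tw_2-\partial_xw_2=c_2(x)w_1,\\
w_1(0,t)=k_{12}(t)w_2(0,t),\qquad w_2(l,t)=k_{21}w_1(l,t).
\end{gathered}
\end{equation}
For $c_1=c_2=-1$ and $k_{21}=1$, this is the example of Bastin and Coron. A constant $k_{12}$ can stabilise it exponentially if and only if $l<\pi$ \cite[Theorem 1.1]{HWZ}. By Theorem \ref{thm:main}, a periodic $k_{12}$ achieves every rate for every $l$.

A variant of that example shows that constant gains can fail even when both are free. Take $c_1=c_2=1$ and $l\ge3\pi/2$. A solution $e^{st}r(x)(\sin\vartheta(x),\cos\vartheta(x))$ with real $s$ exists if
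\[
\vartheta'=1-s\sin2\vartheta,\qquad\vartheta(0)=\arctan k_{12},\qquad\vartheta(l)=\operatorname{arccot}k_{21}\in(0,\pi).
\]
The solution of the initial value problem has $\vartheta(l)>\pi$ for $s=0$, and $\vartheta(l)\to0$ as $s\to+\infty$. Hence there is a positive eigenvalue for every pair of constant gains.

An arbitrarily weak reflection is enough for Theorem \ref{thm:main}. Without reflection the theorem is false.

\begin{Prop}\label{prop:sharp}
There are $l$, piecewise continuous $c_1,c_2$ and $s_*>0$ with the following property. If $k_{21}=0$, then for every bounded measurable $k_{12}(t)$ the system \eqref{eq:ex} has a solution with $\liminf_{t\to\infty}e^{-s_*t}\|W(t)\|>0$.
\end{Prop}

\begin{proof}
Let $\beta\in C^\infty([0,1])$ equal $1$ near $0$ and vanish near $1$. For small $\varepsilon>0$ put $l=\pi+1/\varepsilon$. Take $c_1=c_2=1$ on $[0,\pi]$, and $c_1=0$, $c_2(x)=\beta(\varepsilon(x-\pi))$ on $(\pi,l]$. We show that the input $u=w_1(0,\cdot)$ and the output $y=w_2(0,\cdot)$ of a solution from rest satisfy
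\begin{equation}\label{eq:volt}
2y'=u+\varrho_\varepsilon*y,\qquad\text{with }\varrho_\varepsilon(t)\ge ce^{s_*t}\text{ for some }c,s_*>0.
\end{equation}

Take Laplace transforms and put $q=2s-\hat w_1/\hat w_2$. Solving on $(\pi,l)$ and integrating by parts gives, for $\operatorname{Re}s>0$,
\[
\frac{\hat w_2(\pi)}{\hat w_1(\pi)}=\int_0^{1/\varepsilon}\beta(\varepsilon\xi)e^{-2s\xi}d\xi=\frac{1+O(\varepsilon^3|s|^{-3})}{2s}.
\]
So $q_\pi:=q(\pi)$ is $O(\varepsilon^3|s|^{-2})$ on any half-plane $\operatorname{Re}s\ge s_1>0$, for small $\varepsilon$. On $(0,\pi)$ we have $\hat w_2''=\kappa^2\hat w_2$ with $\kappa^2=s^2-1$, and $q=s+\hat w_2'/\hat w_2$. Put $d=\sinh(\kappa\pi)/\kappa$ and $f=\cosh(\kappa\pi)+sd$. A direct computation gives $\hat u=(2s-\hat\varrho_\varepsilon)\hat y$, where
\begin{equation}\label{eq:rho}
\hat\varrho_\varepsilon=q(0)=\hat\varrho_0+\frac{q_\pi}{f\,(f-q_\pi d)},\qquad\hat\varrho_0=\frac df .
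\end{equation}

The kernel $\varrho_0$ corresponds to $q_\pi=0$. In that case $q'=2sq-1-q^2$ gives
\[
q(x)=\int_x^\pi e^{-2s(\xi-x)}\big(1+q(\xi)^2\big)d\xi .
\]
Picard iteration from $0$ converges for $\operatorname{Re}s>1$. In the time domain the iterates increase and are lower semicontinuous. By induction, the $n$th is positive for $0\le t<2^n(\pi-x)$. Hence $\varrho_0$ has a positive lower bound on every bounded interval.

If $f(s)=0$, then some $v\ne0$ satisfies $v''=\kappa^2v$, $v(0)=0$ and $v'(\pi)=-sv(\pi)$. Therefore
\[
\int_0^\pi\big(|v'|^2+(s^2-1)|v|^2\big)dx+s|v(\pi)|^2=0 .
\]
For $\operatorname{Re}s>0$ this forces $s=\cos\vartheta$ with $0<\vartheta<\pi/2$, and then $f=\sin(\vartheta+\pi\sin\vartheta)/\sin\vartheta$. So $f$ has exactly one zero $s_0$ in the open right half-plane. It is simple, and $d(s_0)\ne0$. As $|s|\to\infty$ in $\operatorname{Re}s\ge s_1:=s_0/2$,
\[
f=e^{\pi s}\big(1+O(|s|^{-1})\big),\qquad\hat\varrho_0=\frac{1-e^{-2\pi s}}{2s}+O(|s|^{-2}).
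\]
Moving the inversion contour to $\operatorname{Re}s=s_1$ gives $\varrho_0(t)=r_0e^{s_0t}+O(e^{s_1t})$ with $r_0\ne0$. Since $\varrho_0>0$, we have $r_0>0$.

By \eqref{eq:rho} and Rouch\'e's theorem, $\hat\varrho_\varepsilon$ has a single pole $s_\varepsilon$ in this half-plane. It is real and simple, $s_\varepsilon\to s_0$, and its residue $r_\varepsilon$ tends to $r_0$. Outside a fixed small disc around $s_0$ we have $\hat\varrho_\varepsilon-\hat\varrho_0=O(\varepsilon^3|s|^{-2})$. Hence
\[
\varrho_\varepsilon(t)-\varrho_0(t)=r_\varepsilon e^{s_\varepsilon t}-r_0e^{s_0t}+O(\varepsilon^3e^{s_1t}).
\]
Thus $\varrho_\varepsilon\to\varrho_0$ locally uniformly, and $\varrho_\varepsilon=r_\varepsilon e^{s_\varepsilon t}+O(e^{s_1t})$ uniformly in $\varepsilon$. This proves \eqref{eq:volt} for small $\varepsilon$, with $s_*=s_\varepsilon$.

Now start from rest at $t=-1$. Choose a smooth $y\ge0$ on $[-1,0]$ that vanishes near $-1$ and has $y(0)>0$, and apply the input defined by \eqref{eq:volt}. Take the state reached at $t=0$ as $W_0$. In the closed loop, $2y'=k_{12}y+\varrho_\varepsilon*y$ for $t>0$. So $y$ stays positive, and $2y'\ge-\sup|k_{12}|\,y+c'e^{s_*t}$ with $c'>0$. It follows that $y(t)\ge c''e^{s_*t}$ with $c''>0$. Finally, $\|y\|_{L^2(t,t+1)}\le C\|W(t)\|$.
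\end{proof}

\subsection{Quasilinear systems and the Saint-Venant equations}

Consider a quasilinear system in characteristic form,
\begin{equation}\label{eq:ql}
L(x,W)\partial_tW+\Lambda(x,W)L(x,W)\partial_xW+G(x,W,\Psi)=0 .
\end{equation}
The functions $L$, $\Lambda$ and $G$ are $C^2$ near $W=0$, $\Psi=0$. The matrix $\Lambda$ is diagonal, $L(x,0)=I$ and $G(x,0,0)=0$. The linearisation has the coefficients $\Lambda_0(x)=\Lambda(x,0)$ and $\Pi(x)=\partial_WG(x,0,0)$.

We use the following classical fact \cite{LY}, \cite[Chapter 2]{Li}. Suppose that the speeds do not vanish, that $K^-$ is smooth, and that $W_0$ and $\Psi$ are small in $C^1$ and satisfy the compatibility conditions of orders zero and one. Then \eqref{eq:ql}, \eqref{eq:bc} has a unique local $C^1$ solution, which continues as long as its $C^1$ norm stays small.

\begin{Thm}[Nonlinear stability]\label{thm:nl}
Let $(\Lambda_0,\Pi,K^+)$ satisfy Assumption \ref{as}, let $\eta>0$, and let $K^-$ be the gain of Theorem \ref{thm:main} for the linearisation. There are $\varepsilon_0>0$ and $C$ such that, for compatible data with $\|W_0\|_{C^1}+\|\Psi\|_{C^1([0,l]\times[0,\infty))}\le\varepsilon_0$, the solution of \eqref{eq:ql}, \eqref{eq:bc} is global and
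\[
\|W(t)\|_{C^1}\le Ce^{-\eta t}\|W_0\|_{C^1}+C\|\Psi\|_{C^1([0,l]\times[0,t])}.
\]
\end{Thm}

\begin{proof}
Put $a_p=\|W(pT)\|_{C^1}$ and $b_p=\|W(pT)\|$. On an interval of existence $[0,t]\subset[0,T]$, let $E$ and $\psi$ be the $C^1$ norms of $W$ and $\Psi$ in $(x,t)$, and suppose that they are small. Put $\mathcal T=\partial_t+\Lambda(x,W)\partial_x$ and $V=L\,\partial_tW=\partial_tW+O(E^2)$. Differentiating \eqref{eq:ql} in the sense of distributions gives
\[
\mathcal TV=\Lambda(\partial_xL)\partial_tW-\partial_t(\Lambda L)\partial_xW-\partial_tG,
\]
where the derivatives on the right are total derivatives. The right-hand side is continuous, so this equation holds along characteristics. Since $L(x,0)=I$, we obtain
\begin{equation}\label{eq:V}
\begin{gathered}
\mathcal TW+\Pi W=O(E^2+\psi),\qquad\mathcal TV+\Pi V=O(E^2+\psi),\\
\partial_xW=-\Lambda_0^{-1}(V+\Pi W)+O(E^2+\psi).
\end{gathered}
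\end{equation}
The boundary conditions for $V$ are
\[
V^+=K^-V^-+\dot K^-W^-+O(E^2)\ \text{ at }x=0,\qquad V^-=K^+V^++O(E^2)\ \text{ at }x=l.
\]
Integration along characteristics, over successive intervals shorter than the crossing time, gives $E\le C(a_0+\psi+E^2)$. By continuity, small data thus have a solution on $[0,T]$ with $E\le C(a_0+\psi)$. This solution solves the linear system with a disturbance of size $O(a_0^2+\psi)$. Hence
\begin{equation}\label{eq:low}
b_1\le\|U(T,0)\|\,b_0+C(a_0^2+\psi),\qquad\sup_{[0,T]}\|W(t)\|\le C(b_0+a_0^2+\psi).
\end{equation}

To estimate the derivatives we remove $\Pi^o$ by a standard change of unknown. Put $N_{ij}=\Pi_{ij}/(1-\lambda_i/\lambda_j)$ if $\lambda_i\lambda_j<0$, and $N_{ij}=0$ otherwise, where the $\lambda_i$ are the entries of $\Lambda_0$. Then $N\in C^1$ and $N-\Lambda_0N\Lambda_0^{-1}=\Pi^o$. Let $Z=V+NW$ and $r=\sup|W|+E^2+\psi$. By \eqref{eq:V}, and because $K^-$ vanishes on $[T-\theta,T]$, we have on that interval
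\[
\mathcal TZ+\Pi^dZ=O(r),\qquad Z^+(0,t)=O(r),\qquad Z^-(l,t)=K^+Z^+(l,t)+O(r).
\]
For small $E$, all speeds exceed $2l/\theta$ in modulus. Backward characteristics of $Z^+$ therefore stay in the region $T-\theta+\theta x/(2l)\le t\le T$ until they reach $x=0$. Gronwall's lemma in $x$ gives $Z^+=O(r)$ in this region. In the same way, starting from $x=l$, we get $Z^-=O(r)$ for $T-\theta x/(2l)\le t\le T$. Thus $Z(T)=O(r)$, and $a_1\le Cr$ by \eqref{eq:V}.

Put $q=e^{-\eta T}$. For every $\varepsilon>0$ we have $\sup|W|\le\varepsilon E+C_\varepsilon\sup_t\|W(t)\|$. With $\varepsilon$ small enough, this and \eqref{eq:low} give
\[
a_1\le\tfrac12q\,a_0+C_1(b_0+a_0^2+\psi).
\]
By \eqref{eq:mono}, there is $\beta>0$ with $C_1+\beta\|U(T,0)\|\le\beta q$. For small $a_0$ it follows that
\[
a_1+\beta b_1\le q\,(a_0+\beta b_0)+C\psi .
\]
The same estimate holds on each later period, so the solution stays small and is global. Iterating the estimate, and using $E\le C(a_p+\psi)$ inside each period, proves the theorem.
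\end{proof}

The Saint-Venant equations with rainfall intensity $R$, as considered in \cite{BW}, are
\[
\partial_th+\partial_x(hv)=R,\qquad\partial_tv+\partial_x\Big(\frac{v^2}2+gh\Big)+g\Big(C_f\frac{v^2}h-S_b\Big)=-\frac vhR,
\]
where $h$ is the depth and $v$ the velocity. Let $(h^*,v^*,R^*)(x)$ be any smooth steady state with $gh^*>(v^*)^2$ on $[0,l]$. The variables
\[
w_{1,2}=v-v^*\pm2\big(\sqrt{gh}-\sqrt{gh^*}\big),\qquad\Psi=R-R^*,
\]
bring the equations to the form \eqref{eq:ql}, with $L=I$ and speeds $v\pm\sqrt{gh}$. Holding the depth at $x=l$ at its steady value corresponds to $K^+=1$, and holding the velocity corresponds to $K^+=-1$. In either case Theorem \ref{thm:nl} applies, whatever the length, slope, friction and steady rainfall or evaporation. For every $\eta>0$, a periodic law $w_1(0,t)=k_{12}(t)w_2(0,t)$ makes the nonlinear flow locally ISS in $C^1$ with rate $\eta$. By Theorem \ref{thm:disc}, the same law makes the upwind scheme for the linearised flow uniformly ISS with that rate.

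\section{Conclusion}

For linear hyperbolic systems of balance laws satisfying Assumption \ref{as}, the limit of stabilisability by proportional boundary feedback is a property of constant gains only. A smooth periodic gain at one end gives ISS with any prescribed rate. The rate persists for the upwind splitting scheme on fine meshes with a strict CFL condition, for nearby coefficients, and locally for quasilinear systems. A non-zero reflection at the other end is sufficient, and Proposition \ref{prop:sharp} shows that it cannot be omitted in general.

The proofs rely on compactness. They give no bounds for the amplitude, frequency or period of the gain, for the ISS constant, or for the admissible mesh size and model error, and these may be unfavourable. Quantitative versions would be needed for practical design. It also remains open which systems with $K^+=0$ can be stabilised by a periodic gain, and whether the gain can always be chosen to cover the CFL number one.

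\end{document}
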